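# EXACT EXPONENTS FOR THE INEFFICIENCY OF LINEAR DENSITY ESTIMATES UNDER SEMINORM LOSS

Claude

*Autonomous unpublished manuscript*

Fixed radius confidence sets of level at least 0.9 are considered for densities with $k$ bounded derivatives on a bounded interval. The loss is any seminorm that is continuous on this class. The minimax radius is bounded below in terms of the radius of the best linear (general kernel) estimate. The largest possible ratio of the two radii is $n^{1/(8k+2)}$, up to logarithmic factors. For losses measured in a given infinite-dimensional Banach space, the exponent is an explicit function of the cotype of the space.

All possible pairs of minimax and linear convergence exponents are found, for minimax exponents in $(0,\frac12)$. Each pair occurs for a weighted $L_p$ distance between windowed characteristic functions. On the whole line, the two exponents can be arbitrarily close to $\frac12$ and to $0$, respectively.

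*AMS subject classifications.* Primary 62G07; Secondary 62G15, 46B07.

*Key words and phrases.* Density estimation, minimax radius, linear estimate, cotype.

**1. Introduction.** Kernel estimates owe much of their standing to lower bounds. Farrell (1972) showed that no estimate of a smooth density at a point converges faster. Meyer (1977) posed the question for confidence sets of fixed radius in a pseudometric. He treated pointwise, uniform and integrated square error, found a kernel estimate at or near his bound each time, and proposed that other pseudometrics be analyzed likewise. Here Meyer's smoothness class is held fixed, the pseudometric is allowed to vary, and we determine how much of this agreement survives.

Let $X_1,\dots,X_n$ be independent with density $f$ in a class $\mathcal C$, and let $\|\cdot\|$ be a seminorm. Fix $0<b\le 1/10$. The radius of an estimate $\hat f$ is

$$\inf\{u:\ \inf_{f\in\mathcal C}P_f(\|\hat f-f\|\le u)\ge 1-b\}.\tag{1.1}$$

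Write $\lambda_n=\lambda(n)$ for the infimum of (1.1) over all estimates. Write $\Lambda_n$ for its infimum over the *linear* estimates

$$\hat f(x)=n^{-1}\textstyle\sum_{i=1}^nK_n(x,X_i).\tag{1.2}$$

The kernel $K_n$ need not be a convolution kernel, and it may be tailored to the seminorm.

Suppose that $\mathcal C$ has $k$ bounded derivatives on a bounded interval, and that the seminorm is regular and of cotype $q$. These terms are defined in Section 2; every seminorm has cotype $\infty$. Put $\delta=1/2-1/q$. We prove that

$$\lambda_n\ \ge\ c\,\Lambda_n\,n^{-\delta/(2k+1+4k\delta)}/\log n$$

for large $n$, and that no smaller exponent works uniformly over such seminorms (Corollary 4.2 and Theorem 6.2). For one fixed seminorm of cotype $q$ and $0<\gamma<\frac12$, the rates $\lambda_n=n^{-\gamma+o(1)}$ and $\Lambda_n=n^{-\kappa+o(1)}$ can occur together if and only if

$$\frac{(2k+1)\gamma-\min(\gamma,\delta)}{2k+1-2\min(\gamma,\delta)}\ \le\ \kappa\ \le\ \gamma\tag{1.3}$$

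(Theorem 6.1). The extremal examples are simple. For Lipschitz densities and the $L_4$ distance between windowed characteristic functions, $\gamma=5/12$ and $\kappa=2/5$. No regular loss of cotype 4 with this $\gamma$ is worse for linear estimates.

Linear estimates are known to be nearly minimax for linear functionals (Donoho and Liu (1991), Donoho (1994)), and for quadratic loss on ellipsoids and hyperrectangles (Pinsker (1980), Donoho, Liu and MacGibbon (1990)). The closest work is that of Juditsky and Nemirovski (2018). In Gaussian noise they prove near-optimality, up to logarithms, when the parameter set and the dual unit ball of the loss are spectratopes. This covers $\ell_p$ loss for $p\le2$ and the nuclear norm. The endpoint $q=2$ of our bound is a result of their kind, and we share their use of convex duality and Gaussian priors. Our subject is $q>2$, where a power of $n$ is lost.

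The familiar failures of linear density estimates concern spatially inhomogeneous classes (Donoho, Johnstone, Kerkyacharian and Picard (1996)). Our examples move the underlying sequence space phenomenon (Donoho and Johnstone (1994)) to the frequency domain, where it affects Hölder classes too. The main new point is that these examples are the worst possible. The proof uses sampling in the manner of Maurey's empirical method (Pisier (1981)). The number of vectors sampled is governed by a signal-to-noise ratio rather than by the dimension.

**2. The class $C_{k\alpha}(\varepsilon,0)$ and its pseudometrics.** Fix an integer $k\ge1$ and $0<\alpha,\varepsilon<\infty$, and let $I=(-\varepsilon,\varepsilon)$. Lebesgue norms are written $|\cdot|_p$. Let $W$ be the space of functions on $I$ with Lipschitz $(k-1)$st derivative, and put $|g|_W=\max_{0\le i\le k}|g^{(i)}|_\infty$. Meyer's class $\mathcal C=C_{k\alpha}(\varepsilon,0)$ consists of the densities on the line whose restrictions to $I$ satisfy $|f|_W\le\alpha$. Its version with $\varepsilon=\infty$ appears only where stated.

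The loss $\|\cdot\|$ is a seminorm on $W$, applied to restrictions. Estimates take values in $W$ and are Borel for the uniform norm. Call the seminorm *regular* if $\|g_j\|\to0$ whenever $|g_j|_W\le1$ and $|g_j|_\infty\to0$. It has *cotype* $q\in[2,\infty]$ with constant $A\ge1$ if

$$\textstyle(\sum_i\|g_i\|^q)^{1/q}\le A\,E\|\sum_i\epsilon_ig_i\|$$

for all finite families, where the $\epsilon_i$ are independent random signs. An $L_p$ norm has cotype $\max(p,2)$. Throughout, $\xi_1,\xi_2,\dots$ are independent standard normal variables. By the inequalities of Hölder and Jensen, cotype $q$ implies

$$\textstyle r^{-1}\sum_{i=1}^r\|g_i\|\le 2Ar^{\delta}E\|r^{-1/2}\sum_{i=1}^r\xi_ig_i\|,\qquad \delta=1/2-1/q.\tag{2.1}$$

In Sections 2–4, the positive constants $c,C,m_0,N_0$ depend only on $k,\alpha,\varepsilon,b$. In particular they do not depend on the seminorm.

Let $V_N\subset W$ be the space of $C^{k-1}$ splines of degree $k$ on $N\ge2$ equal cells of $I$. Let $Q_N$ be the orthogonal projection of $L_2(I)$ onto $V_N$. Equivalence of norms for polynomials on a cell gives

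$$|g|_W\le CN^k|g|_\infty,\qquad |g|_\infty\le CN^{1/2}|g|_2\qquad(g\in V_N).\tag{2.2}$$

For $g\in W$ there is a $g_N\in V_N$ with $|(g-g_N)^{(i)}|_\infty\le CN^{i-k}|g|_W$ for $0\le i\le k$ (Schumaker (1981), Chapter 6). The $Q_N$ are uniformly bounded on $L_\infty$ (de Boor (1976)). Writing $Q_Ng=g_N+Q_N(g-g_N)$ and using (2.2), we obtain

$$|Q_Ng|_W\le C|g|_W,\qquad |g-Q_Ng|_2\le CN^{-k}|g|_W.\tag{2.3}$$

Let $\Phi_N$ consist of the $(k+1)N$ functionals $g\mapsto g^{(i)}(x)$, where $0\le i\le k$ and $x$ is the midpoint of a cell. On $V_N$, Taylor's formula gives $\max_{\Phi_N}|\phi(g)|\le|g|_W\le C\max_{\Phi_N}|\phi(g)|$. Hence a centered Gaussian vector $Z$ in $V_N$ satisfies

$$E|Z|_W\le C(\log N)^{1/2}\max_{\phi\in\Phi_N}(E\phi(Z)^2)^{1/2}.\tag{2.4}$$

Three further facts will be used.

(a) (Anderson's inequality.) For a centered Gaussian $Z$, $P(\|Z-g\|\le u)\le P(\|Z\|\le u)$. The right side does not increase when the covariance is increased.

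(b) The median, mean and root mean square of a seminorm of such a $Z$ agree up to absolute factors (Ledoux and Talagrand (1991), Section 3.1).

(c) If $H_1,\dots,H_r$ are i.i.d. positive semidefinite $d\times d$ matrices with operator norms at most $B$, then (Tropp (2015), Theorem 5.1.1)

$$\textstyle E|r^{-1}\sum_iH_i|_{\rm op}\le2|EH_1|_{\rm op}+Br^{-1}\log d.\tag{2.5}$$

**3. A lower bound from Gaussian perturbations.** Meyer perturbs a density by a single function. We perturb it by a Gaussian random function. For a centered Gaussian $Z$, put $\sigma(Z)^2=\sup_{|v|_2\le1}E\langle Z,v\rangle^2$.

LEMMA 3.1. *Let $\|\cdot\|$ be regular, and let $Z$ be a centered Gaussian vector in a finite-dimensional subspace of $W$. For $m\ge m_0$,*

$$E\|Z\|\le C\lambda(m)\{E|Z|_W+m^{1/2}\sigma(Z)\}.\tag{3.1}$$

PROOF. By homogeneity, assume that the expression in braces equals 1. Let $J=[-L,L]$ with $L=\max(2\varepsilon,1/\alpha)$, and put $\beta=1/(2L)\le\alpha/2$.

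Extend $g\in W$ to $J$ by repeated reflection. Then subtract a multiple of a fixed smooth density supported in $J\setminus I$, so that the result $\tilde g$ has integral zero. The map $g\mapsto\tilde g$ is linear, $\tilde g=g$ on $I$, and

$$|\tilde g|_2\le C|g|_2,\qquad|\tilde g|_\infty+|\tilde g'|_\infty\le C|g|_W.$$

Put $\theta=c_0\tilde Z$. For a small constant $c_0$, the covariance operator $\Gamma$ of $\theta$ on $L_2(J)$ has norm at most $\beta/m$. By Markov's inequality we may also assume that the event

$$\Omega=\{c_0|Z|_W\le\alpha/2,\ \ |\theta|_\infty\le\beta/2,\ \ |\theta'|_\infty\le1\}$$

has probability at least 0.99. On $\Omega$, the function $f=(\beta+\theta)1_J$ belongs to $\mathcal C$.

Nussbaum (1996) considers densities on a compact interval that lie in a Hölder ball of exponent greater than $\frac12$ and are uniformly bounded away from zero. He proves that the Le Cam distance between a sample of size $m$ and the white noise observation

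$$dY=f^{1/2}dx+\tfrac12m^{-1/2}dB$$

tends to zero. Apply this to the 1-Lipschitz densities on $J$ that are at least $\beta/2$. For any $u>\lambda(m)$, we obtain a randomized estimate based on $Y$ that is within $u$ of $f$ with probability at least $0.9-o(1)$, for every $f$ arising on $\Omega$. The $o(1)$ does not depend on $Z$ or on the seminorm.

On $\Omega$, replacing the drift $f^{1/2}$ by $\beta^{1/2}+\theta/(2\beta^{1/2})$ changes the law of $Y$ by at most $C(m\int\theta^4)^{1/2}$ in total variation. Compare $\theta(x)$ with its average over an interval of length $h=m^{-1/3}$ containing $x$. By (b),

$$E\theta(x)^2\le 2\beta/(mh)+2h^2E|\theta'|_\infty^2\le Cm^{-2/3}.$$

Since $\theta(x)$ is normal, $mE\int\theta^4\le Cm^{-1/3}$. Thus, for $m\ge m_0$, the observation $\theta\,dx+(\beta/m)^{1/2}dB$ admits an estimate $\hat g$ with

$$P(\|\hat g-c_0Z\|\le u)\ge7/8,$$

where the probability includes the Gaussian prior.

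The posterior law of $\theta$ in this model is Gaussian, with covariance $\Gamma(1+m\Gamma/\beta)^{-1}\succeq\Gamma/2$. By (a), $P(c_0\|Z\|\le2^{1/2}u)\ge7/8$. By (b), $E\|Z\|\le Cu$. ∎

Taking $Z=\xi_1g$ gives a two-point bound of Meyer's type:

$$\|g\|\le C\lambda(m)\{|g|_W+m^{1/2}|g|_2\}.\tag{3.2}$$

**4. Lemma 3.1 applied to a general seminorm.**

THEOREM 4.1. *Let $\|\cdot\|$ be regular and of cotype $q$ with constant $A$, and put $\delta=1/2-1/q$. For all integers with $N_0\le N\le n^{1/(2k)}$ and $1\le M\le N$,*

$$\Lambda_n\le C\log n\,\big\{(N^{2k+1}/n)^{1/2}\lambda(N^{2k+1})+AM^{\delta}\lambda(MN^{2k})\big\}.\tag{4.1}$$

PROOF. Put $m=MN^{2k}$ and $m_1=N^{2k+1}$. Choose a multiple $D$ of $N$ with $n^{3/4}\le D\le2n^{3/4}$. Then $V_N\subset V_D$ and, for suitable $N_0$,

$$m_0\le m\le m_1\le n^{3/2}\le D^{2k}.$$

Let $V$ be the orthogonal complement of $V_N$ in $V_D$. Operators on $V$ are extended by zero on $V_N$. For an operator $S$ on $V_D$ put $\ell(S)=E\|S\Xi\|$, where $\Xi$ is standard Gaussian on $V_D$.

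*Step 1: the estimate.* For $x\in I$, let $U(x)\in V_D$ represent evaluation at $x$. Put $U(x)=0$ for $x\notin I$. Then $\bar U=n^{-1}\sum U(X_i)$ has mean $Q_Df$.

We have $|U(x)|_2^2\le CD$ by (2.2), and $E_f\langle U(X_1),v\rangle^2\le\alpha|v|_2^2$. Since $D\log D\le Cn$, (2.5) gives

$$\textstyle E_f|n^{-1}\sum_i U(X_i)\otimes U(X_i)|_{\rm op}\le C.$$

Symmetrize, and then apply (a) conditionally on the sample. For every operator $S$ this yields

$$\textstyle E_f\|S(\bar U-Q_Df)\|\le Cn^{-1}E\|\sum_i\xi_iSU(X_i)\|\le Cn^{-1/2}\ell(S).$$

For an operator $S$ on $V$, the estimate $\hat f=(Q_N+S)\bar U$ has the form (1.2), and

$$f-E_f\hat f=(f-Q_Df)+(1-S)(Q_D-Q_N)f.$$

By (2.3), $(Q_D-Q_N)f$ lies in a fixed multiple of the compact set

$$\mathcal K=\{g\in V:\ |g|_W\le1,\ |g|_2\le N^{-k}\}.$$

By (2.3) and (3.2), $\|f-Q_Df\|\le C\lambda(m)$. By (2.2), (2.4) and (3.1), $\ell(Q_N)\le C(m_1\log n)^{1/2}\lambda(m_1)$. The radius of an estimate is at most $1/b$ times its maximal expected loss. It therefore remains to bound

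$$\inf_S\ \big\{\sup_{g\in\mathcal K}\|g-Sg\|+n^{-1/2}\ell(S)\big\}\tag{4.2}$$

by the right side of (4.1).

*Step 2: duality.* For a probability measure $\mu$ on $\mathcal K$, let

$$\textstyle F(S,\mu)=\int\|g-Sg\|\,d\mu(g)+n^{-1/2}\ell(S).$$

This function is convex and continuous in $S$. It is affine and weakly continuous in $\mu$, which ranges over a compact convex set. By the minimax theorem (Sion (1958)), (4.2) equals $\sup_\mu\inf_SF(S,\mu)$.

Fix $\mu$, let $G$ have law $\mu$, and put $\Sigma=E\,G\otimes G$. We take $S=\Pi$, the spectral projection of $\Sigma$ for the eigenvalues that are at least $1/m$.

Identify each $\phi\in\Phi_D$, restricted to $V$, with a vector of $V$. Since $|\phi(G)|\le1$ and $\Pi\preceq m\Sigma$,

$$\langle\Sigma\phi,\phi\rangle\le1,\qquad|\Pi\phi|_2^2\le m.\tag{4.3}$$

By (2.4), $E|\Pi\Xi|_W\le C(m\log n)^{1/2}$. Also $\sigma(\Pi\Xi)\le1$. Lemma 3.1, at sample size $m_1$, gives

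$$\ell(\Pi)\le C(m_1\log n)^{1/2}\lambda(m_1).\tag{4.4}$$

*Step 3: the remaining bias.* Put $G'=(1-\Pi)G$. Its second moment operator is $(1-\Pi)\Sigma$, which is dominated by $\Sigma$ and has norm at most $1/m$. Moreover, by (4.3),

$$|G'|_2^2\le N^{-2k}=M/m,\qquad E\phi(G')^2\le1,\qquad|\phi(G')|\le1+|\Pi\phi|_2|G|_2\le2M^{1/2}.$$

Take $r=\lceil M\log n\rceil$ independent copies $G_i'$, and put $Z=r^{-1/2}\sum\xi_iG_i'$. Apply (2.5) first to the matrices $G_i'\otimes G_i'$, and then to the diagonal matrices with entries $\phi(G_i')^2$, $\phi\in\Phi_D$. The result is

$$\textstyle E|r^{-1}\sum_iG_i'\otimes G_i'|_{\rm op}\le C/m,\qquad E\max_\phi r^{-1}\sum_i\phi(G_i')^2\le C.$$

Given the $G_i'$, the vector $Z$ is Gaussian. The two random quantities just bounded are the conditional values of $\sigma(Z)^2$ and $\max_\phi E\phi(Z)^2$. Apply (2.4) and (3.1) conditionally, and then average. This gives $E\|Z\|\le C(\log n)^{1/2}\lambda(m)$. By (2.1) and $\delta\le\frac12$,

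$$E\|G-\Pi G\|\le2Ar^\delta E\|Z\|\le CAM^\delta(\log n)\lambda(m).\tag{4.5}$$

Inequalities (4.4) and (4.5) give the required bound on $F(\Pi,\mu)$. ∎

For $0\le\zeta\le\gamma\le\frac12$, define

$$\kappa(\gamma,\zeta)=\frac{(2k+1)\gamma-\zeta}{2k+1-2\zeta}.$$

This is continuous and nonincreasing in $\zeta$, and $\kappa(\gamma,0)=\gamma$.

COROLLARY 4.2. *Let the seminorm be as in Theorem 4.1, and put $\Delta=2k+1+4k\delta$.*

(i) *For all $n\ge C$, $\ \Lambda_n\le CAn^{\delta/\Delta}(\log n)\lambda_n$.*

(ii) *If $\lambda_n\le n^{-\gamma+o(1)}$ with $0<\gamma\le\frac12$, then $\Lambda_n\le n^{-\kappa(\gamma,\zeta)+o(1)}$, where $\zeta=\min(\gamma,\delta)$.*

PROOF. (i) Take $N=\lceil n^{(1+2\delta)/\Delta}\rceil$ and $M=\lceil nN^{-2k}\rceil$. These are admissible for large $n$, because $1/(2k+1)\le(1+2\delta)/\Delta\le2/(4k+1)$. Both sample sizes in (4.1) are at least $n$, and $\lambda$ is nonincreasing. Both $(N^{2k+1}/n)^{1/2}$ and $M^\delta$ are at most $Cn^{\delta/\Delta}$.

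(ii) Take $N=\lfloor n^{1/(2k+1-2\zeta)}\rfloor$. Take $M=N$ if $\delta\le\gamma$, and $M=1$ otherwise. Each term of (4.1) is then at most $N^{\zeta-(2k+1)\gamma+o(1)}$. ∎

**5. Distances between characteristic functions.** Two cases are treated together. In the *interval case*, the class is $\mathcal C$, and $w$ is a nonzero smooth even function with $0\le w\le1$ and compact support in $I$. In the *line case*, the class is $C_{k\alpha}(\infty,0)$, $w\equiv1$, and estimates and kernels are integrable functions of $x$. For $2\le p<\infty$, put

$$\chi_g(t)=\int e^{itx}w(x)g(x)\,dx,\qquad\|g\|_{p,s}=\Big[\int(1+|t|)^{sp}|\chi_g(t)|^p\,dt\Big]^{1/p}.\tag{5.1}$$

The parameters, and an auxiliary number $a$, are restricted as follows:

$$\begin{aligned}&\text{interval case:}&&-1<sp\le a=2k,\quad s<k;\\&\text{line case:}&&0\le sp<a<k.\end{aligned}\tag{5.2}$$

Constants may now also depend on $p,s,a,w$. In both cases, uniformly over the class,

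$$\int(1+|t|)^a|\chi_f(t)|^2dt\le C.\tag{5.3}$$

In the interval case this follows from Plancherel's identity for $wf$ and $(wf)^{(k)}$. There we also have $|\chi_f(t)|\le C|t|^{-k}$. In the line case, the $k$th difference of $f$ with step $h$ has supremum norm at most $\alpha h^k$ and $L_1$ norm at most $2^k$. Plancherel's identity with $h=1/T$ gives $\int_{T\le|t|\le2T}|\chi_f|^2\le CT^{-k}$, and (5.3) follows by dyadic summation.

These bounds and (5.2) show that, uniformly over the class,

$$\int_{|t|>T}(1+|t|)^{sp}|\chi_f|^p\,dt\le C\sup_{|t|>T}(1+|t|)^{sp-a}|\chi_f(t)|^{p-2}\le CT^{-c}.\tag{5.4}$$

In the interval case, (5.4) holds equally on the unit ball of $W$. Hence $\|\cdot\|_{p,s}$ is regular. It has cotype $p$.

LEMMA 5.1. *For the seminorm (5.1), under (5.2), and for large $n$,*

$$\lambda_n\le C(\log n)^{1/2}\,n^{-1/2+(s+1/p)/(a+1)}.$$

PROOF. Let $\chi_n(t)=n^{-1}\sum_j w(X_j)e^{itX_j}$. By Hoeffding's inequality,

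$$P_f(|\chi_n(t)-\chi_f(t)|>z)\le4e^{-nz^2/4}.$$

Put $T_0=n^{1/(a+1)}$. Let $T_1\ge T_0$ be a power of $n$ for which (5.4) is $O(n^{-p/2})$, and let $\tau=C_1(\log n/n)^{1/2}$. Define $\tilde\chi(t)=\chi_n(t)$ if $|t|\le T_0$, or if $T_0<|t|\le T_1$ and $|\chi_n(t)|>2\tau$. Put $\tilde\chi(t)=0$ otherwise.

For $T_0<|t|\le T_1$,

$$|\chi_n(t)-\chi_f(t)|\le\tau\quad\text{implies}\quad|\tilde\chi(t)-\chi_f(t)|\le3\min(|\chi_f(t)|,\tau).\tag{5.5}$$

The error never exceeds 2. So, for large $C_1$, failure of the condition in (5.5) contributes $O(n^{-p/2})$ to the expectation below. By (5.3),

$$E_f\int(1+|t|)^{sp}|\tilde\chi-\chi_f|^p\,dt\le Cn^{-p/2}T_0^{sp+1}+C\tau^{p-2}T_0^{sp-a}\le C(\log n/n)^{p/2}T_0^{sp+1}.$$

From a countable $\|\cdot\|_{p,s}$-dense subset of the class, select $\hat f$ so that the distance from $\chi_{\hat f}$ to $\tilde\chi$ is within $1/n$ of its infimum. The error of $\hat f$ is at most twice that of $\tilde\chi$, plus $1/n$. Markov's inequality completes the proof. ∎

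The radius (1.1) places no moment condition on a kernel. We therefore need a quantile form of the information inequality.

LEMMA 5.2. *Let $f_0$ and $f_1=f_0(1+v)$ be densities with $|v|\le\eta\le1$. Let $n\ge6$, and let $Y=\sum_{i=1}^ny(X_i)$ with $y$ real. If $P_j(|Y-a_j|>z_j)\le1/8$ under $f_j$ for $j=0,1$, then, with an absolute constant $C$,*

$$|a_1-a_0|\le z_1+C(1+\eta n^{1/2})z_0.$$

PROOF. Work first under $f_0$, with primes denoting an independent sample. Then $P(|Y-Y'|>2z_0)\le1/4$. Lévy's inequality for symmetric summands gives

$$P(\max_i|y(X_i)-y(X_i')|>2z_0)\le1/2.$$

Hence there is an $x_0$ for which the set $\{x:|y(x)-y(x_0)|>2z_0\}$ has $f_0$-probability at most $(\log2)/n$.

Replace $y$ by $y(x_0)$ on this set, obtaining $\bar y$ and $\bar Y$. Since $f_1\le2f_0$, we have $P_j(Y=\bar Y)\ge(1-2(\log2)/n)^n\ge1/5$. Therefore

$$P_j(|\bar Y-a_j|\le z_j)\ge3/40,\qquad j=0,1.\tag{5.6}$$

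Let $\omega^2=\operatorname{Var}_0\bar Y$. The centered summands are bounded by $4z_0$, so the Berry–Esseen theorem and (5.6) give $\omega\le Cz_0$. Also $\operatorname{Var}_1\bar Y\le2\omega^2$. Chebyshev's inequality and (5.6) now give $|E_j\bar Y-a_j|\le z_j+C\omega$. Finally,

$$|E_1\bar Y-E_0\bar Y|=n|E_0[(\bar y-E_0\bar y)v]|\le\eta n^{1/2}\omega.\qquad∎$$

For large $T$ and $T\le\nu\le2T$, define

$$f_\nu(x)=f_0(x)(1+\eta\sin\nu x).$$

In the interval case take $f_0=\beta1_J$ as in Section 3, $\eta=(2T)^{-k}$ and $R=1$. In the line case take $f_0(x)=R^{-1}\varphi(x/R)$, $\eta=1$ and $R=C_2T^k$. Here $\varphi$ is a fixed smooth even density with compact support, and $C_2$ is large. By symmetry each $f_\nu$ is a density, and differentiation shows that $f_0$ and $f_\nu$ lie in the class.

In either case $\chi_{f_0}(t)=\psi(Rt)$, for a fixed real Schwartz function $\psi$ with $\psi(0)>0$. Thus $\operatorname{Im}\chi_{f_0}=0$, while

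$$\operatorname{Im}\chi_{f_\nu}(t)=\tfrac12\eta\{\psi(R(t-\nu))-\psi(R(t+\nu))\}\ge c\eta\qquad(|t-\nu|\le c/R).$$

Fix a linear estimate $\hat f$. For $\nu\in\{0\}\cup[T,2T]$, put $e_\nu(t)=\operatorname{Im}(\chi_{\hat f}-\chi_{f_\nu})(t)$. Let $z_\nu(t)$ be the least $z\ge0$ with $P_{f_\nu}(|e_\nu(t)|>z)\le1/8$. Lemma 5.2 gives

$$c\eta\le z_\nu(t)+C(1+\eta n^{1/2})z_0(t)\qquad(T\le\nu\le2T,\ |t-\nu|\le c/R).\tag{5.7}$$

The event $|e_\nu(t)|\ge z_\nu(t)$ has probability at least $1/8$. It therefore meets any event of probability at least 0.9 in probability at least $1/40$. By Fubini's theorem, for any $\sigma$-finite measure $\mu$,

$$\textstyle P_{f_\nu}(\int|e_\nu|^pd\mu\le u^p)\ge0.9\quad\text{implies}\quad\int z_\nu^p\,d\mu\le40u^p.\tag{5.8}$$

LEMMA 5.3. *For the seminorm (5.1), under (5.2), and for large $n$, we have $\Lambda_n\ge cn^{-(k-s)/(2k+2/p)}$ in the interval case and $\Lambda_n\ge cn^{-(k-sp)/(2k+2)}$ in the line case.*

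PROOF. Suppose that $\hat f$ has radius less than $u$. By (5.8), $\int_{T/2}^{3T}z_\nu^p\,dt\le Cu^pT^{-sp}$ for every $\nu$, including $\nu=0$.

There are at least $cTR$ disjoint intervals of the form appearing in (5.7). On one of them, $\int z_0^p\,dt\le Cu^pT^{-sp}/(TR)$. Taking the $L_p$ norm of (5.7) over that interval gives

$$\eta R^{-1/p}\le CuT^{-s}\{1+(1+\eta n^{1/2})(TR)^{-1/p}\}.$$

Choose $T=n^{1/(2k+2/p)}$ in the interval case and $T=n^{p/(2k+2)}$ in the line case. The expression in braces is then bounded, so $u\ge c\eta R^{-1/p}T^s$. This is the assertion. ∎

**6. Sharpness of the bounds; the class $C_{k\alpha}(\infty,0)$.**

THEOREM 6.1. *Consider $C_{k\alpha}(\varepsilon,0)$ with $\varepsilon<\infty$. Let $2\le q\le\infty$, $\delta=1/2-1/q$ and $0<\gamma<\frac12$. A regular seminorm of cotype $q$ with*

$$\lambda_n=n^{-\gamma+o(1)},\qquad\Lambda_n=n^{-\kappa+o(1)}$$

*exists if and only if (1.3) holds. It can then be taken to be $\|\cdot\|_{p,s}$ with $2\le p\le q$.*

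PROOF. Necessity follows from $\Lambda_n\ge\lambda_n$ and Corollary 4.2(ii).

Conversely, if (1.3) holds, then $\kappa=\kappa(\gamma,\zeta)$ for some $0\le\zeta\le\min(\gamma,\delta)$. Define $p$ and $s$ by

$$1/2-1/p=\zeta,\qquad s+1/p=(2k+1)(1/2-\gamma).$$

Then $2\le p\le q$ and $p<\infty$. Moreover,

$$0<sp+1=(2k+1)\frac{1-2\gamma}{1-2\zeta}\le2k+1,\qquad k-s=(2k+1)\gamma-\zeta>0,$$

so (5.2) holds. Lemma 5.1 gives $\lambda_n\le n^{-\gamma+o(1)}$. Lemma 5.3 gives $\Lambda_n\ge cn^{-\kappa}$. Corollary 4.2(ii), with cotype $p$, gives $\Lambda_n\le n^{-\kappa+o(1)}$.

It remains to bound $\lambda_n$ from below. Apply (4.1) with cotype $p$, $M=N$ and $n=\lceil N^{2k+1-2\zeta}\rceil$:

$$cN^{\zeta-(2k+1)\gamma}\le\Lambda_n\le C(\log N)N^\zeta\lambda(N^{2k+1}).$$

Since $\lambda$ is monotone, $\lambda(m)\ge cm^{-\gamma}/\log m$ for all large $m$. ∎

In particular, the unweighted distance $\|\cdot\|_{p,0}$ has

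$$\gamma=\frac12-\frac1{p(2k+1)},\qquad\kappa=\frac{k}{2k+2/p}.$$

These agree at $p=2$, which is windowed integrated square error. They differ for every finite $p>2$.

Next fix $n$ and ask for the worst seminorm. For a real Banach space $\mathcal Y$, let $q_{\mathcal Y}\in[2,\infty]$ be the infimum of its cotypes. Let $\mathcal R_n(\mathcal Y)$ be the supremum of $\Lambda_n/\lambda_n$ over the nonzero regular seminorms $\|g\|=\|Hg\|_{\mathcal Y}$, where $H:W\to\mathcal Y$ is linear.

THEOREM 6.2. *Consider $C_{k\alpha}(\varepsilon,0)$ with $\varepsilon<\infty$. If $\mathcal Y$ is infinite-dimensional and $\delta=1/2-1/q_{\mathcal Y}$, then*

$$\mathcal R_n(\mathcal Y)=n^{\delta/(2k+1+4k\delta)+o(1)}.$$

*For large $n$, the supremum over all nonzero regular seminorms satisfies*

$$cn^{1/(8k+2)}(\log n)^{-1/2}\le\sup\Lambda_n/\lambda_n\le Cn^{1/(8k+2)}\log n.$$

PROOF. The upper bounds follow from Corollary 4.2(i). If $q_{\mathcal Y}<\infty$, let $q\downarrow q_{\mathcal Y}$. Otherwise, and for the last assertion, take $q=\infty$ and $A=1$.

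For the lower bounds, let $2\le p\le\infty$, $\delta=1/2-1/p$ and $\Delta=2k+1+4k\delta$. Put $T=\lceil n^{(1+2\delta)/\Delta}\rceil$ and $\rho=n^{1/2}T^{-k}$. Then

$$\rho\asymp n^{1/(2\Delta)},\qquad T^{1/2}\asymp\rho^{1+2\delta}.$$

Let $v(g)\in\mathbb R^T$ have coordinates $\operatorname{Im}\chi_g(j)$, $j=T+1,\dots,2T$. Define the regular seminorm

$$\|g\|=T^k\max\{|v(g)|_{\ell_2},\ \rho^{2\delta}|v(g)|_{\ell_p}\}.\tag{6.1}$$

Integrate by parts $k$ times, and apply Bessel's inequality on subintervals of $I$ of length at most $2\pi$. This gives $|v(f)|_{\ell_2}\le CT^{-k}$ on $\mathcal C$.

Threshold the empirical coordinates as in Lemma 5.1, with $\tau=4(\log n/n)^{1/2}$. With probability tending to one uniformly in $f$, the error in every coordinate $j$ is at most $3\min(|v_j(f)|,\tau)$. The $\ell_2$ error is then at most $CT^{-k}$, and the $\ell_p$ error is at most

$$C\tau^{2\delta}T^{-k(1-2\delta)}\le CT^{-k}\rho^{-2\delta}(\log n)^{1/2}.$$

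Selecting $\hat f$ by minimum distance, as before, shows that $\lambda_n\le C(\log n)^{1/2}$.

Now let a linear estimate have radius less than $u$. Apply (5.8) with exponent 2 and counting measure. Some integer $\nu\in(T,2T]$ then has $z_0(\nu)\le7uT^{-k-1/2}$. The second part of (6.1) gives $z_\nu(\nu)\le uT^{-k}\rho^{-2\delta}$. Substitution in (5.7) yields

$$c\le u\{\rho^{-2\delta}+C\rho T^{-1/2}\}\le Cu\rho^{-2\delta}.$$

Hence $\Lambda_n/\lambda_n\ge cn^{\delta/\Delta}(\log n)^{-1/2}$. The choice $p=\infty$ proves the last assertion.

For the first assertion take $p=q_{\mathcal Y}$. By the theorem of Maurey and Pisier (1976), every $\ell_p^d$ embeds in $\mathcal Y$ with distortion at most 2. By Dvoretzky's theorem, $\ell_2^T$ embeds in some $\ell_p^d$ with distortion at most 2. So $\ell_2^T\oplus_\infty\ell_p^T$ embeds in $\mathcal Y$ with distortion at most 8. Thus (6.1) is within a factor 8 of a seminorm $\|Hg\|_{\mathcal Y}$. ∎

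On a bounded interval, Corollary 4.2(ii) forces the linear exponent toward $\frac12$ as the minimax exponent approaches $\frac12$. This fails for Meyer's class on the whole line.

THEOREM 6.3. *Consider $C_{k\alpha}(\infty,0)$ with the seminorm (5.1), where $w\equiv1$, $2\le p<\infty$ and $0\le sp<k$. For large $n$,*

$$\lambda_n\le Cn^{-1/2+1/p},\qquad\Lambda_n\ge cn^{-(k-sp)/(2k+2)}.$$

*Consequently, for each $\zeta>0$, one fixed seminorm has $\lambda_n\le n^{-1/2+\zeta}$ and $\Lambda_n\ge n^{-\zeta}$ for all large $n$.*

PROOF. Choose $a\in(sp,k)$ and apply Lemmas 5.1 and 5.3. The strict inequality $(s+1/p)/(a+1)<1/p$ absorbs the logarithm. For the last statement, take $p$ large and $sp$ close to $k$. ∎

**7. Other estimates and remaining questions.** The proof of Lemma 5.3 uses only that the estimated characteristic function is a sum of terms, each depending on one observation. It therefore covers nonsmooth kernels, and also linear estimates of $\chi_f$ that do not arise from an estimate of $f$.

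Theorem 6.2, in contrast, concerns linear estimates of the density itself. In Gaussian models, a parameter with values in $\ell_\infty^d$ can be estimated linearly, one coordinate at a time, within a factor of order $(\log d)^{1/2}$ of the optimum (Donoho (1994); see Juditsky and Nemirovski (2018)). There is no conflict, because such an estimate need not have the form $H\hat f$.

The results above determine the powers of $n$. The exact logarithmic factors in Theorems 6.1 and 6.2 are not determined here.

## REFERENCES

DE BOOR, C. (1976). A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio. *Math. Comp.* **30** 765–771.

DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

DONOHO, D. L. and JOHNSTONE, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* **99** 277–303.

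DONOHO, D. L., JOHNSTONE, I. M., KERKYACHARIAN, G. and PICARD, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24** 508–539.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19** 668–701.

DONOHO, D. L., LIU, R. C. and MACGIBBON, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

FARRELL, R. H. (1972). On the best obtainable asymptotic rates of convergence in estimation of a density function at a point. *Ann. Math. Statist.* **43** 170–180.

JUDITSKY, A. and NEMIROVSKI, A. (2018). Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.* **1** 171–225.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

MAUREY, B. and PISIER, G. (1976). Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.* **58** 45–90.

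MEYER, T. G. (1977). Bounds for estimation of density functions and their derivatives. *Ann. Statist.* **5** 136–142.

NUSSBAUM, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399–2430.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

PISIER, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé V. École Polytechnique, Palaiseau.

SCHUMAKER, L. L. (1981). *Spline Functions: Basic Theory.* Wiley, New York.

SION, M. (1958). On general minimax theorems. *Pacific J. Math.* **8** 171–176.

TROPP, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8** 1–230.
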